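\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{K{\L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\title{Descent and Thresholding Algorithms with Finite Length\\
for All Piecewise Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a function on $\R^n$ piecewise convex if it is the minimum of finitely many closed convex functions. A convex loss with an $\ell_0$, Heaviside or capped-$\ell_1$ penalty is an example. Such a function may be nonconvex and discontinuous, and it need not have the Kurdyka-{\L}ojasiewicz (\KL) property. We first prove that it always satisfies a relaxed \KL{} inequality, with the optimal exponent $2^{1-n}$. The relaxed property is shared by \KL{} functions and by smooth geodesically convex functions, and it is preserved by finite minima. We then show that it can replace the \KL{} property in the convergence theorem of Attouch, Bolte and Svaiter. For a piecewise convex objective, the length of a descent sequence is at most a constant multiple of its diameter, however often the active piece changes. In particular, the extrapolated hard thresholding algorithm of Wu, Wei and Bian has finite length without dry friction. The constant is independent of the friction coefficient and of the penalty weights, and the result persists under gradient errors with a summable nonincreasing majorant. Finally, we prove a converse: for $n\ge2$, a piecewise smooth penalty $\sum_i p(x_i)$ guarantees convergence for every convex loss if and only if it is piecewise convex.
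\end{abstract}

\section{Introduction}\label{intro}
This paper is concerned with nonconvex optimization problems of the form
\begin{equation}\label{pro1}
\min_{x\in\R^n}\ F(x):=f(x)+g(x),\qquad g=\min\{g_1,\dots,g_N\},
\end{equation}
where $f:\R^n\to\R$ is convex with an $L_f$-Lipschitz gradient, and each $g_i:\R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous (l.s.c.) and convex. We call a minimum of $N$ such functions \emph{piecewise convex with $N$ pieces}; the name min-convex is used in \cite{DT}. Both $g$ and $F$ are of this kind. Our model example is the composite $\ell_0$ penalized problem of Wu, Wei and Bian \cite{WWB},
\begin{equation}\label{pro2}
\min_{x\in\Omega}\ f(x)+\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0,
\end{equation}
where $\Omega$ is a closed box containing the origin, $\lambda_1>0$ and $\lambda_2\ge0$. It has the form \eqref{pro1} with $N=3^n$. Each sign pattern gives one piece, which equals the penalty of that pattern on the part of $\Omega$ lying in the closure of the pattern, and $+\infty$ elsewhere.

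Proper sums, maxima and minima of piecewise convex functions are again piecewise convex. The class therefore contains the $0/1$ loss $\|(Ax+b)_+\|_0$, the capped-$\ell_1$ penalty, cardinality and linear complementarity constraints, and truncated or clustering objectives built from convex losses.

The standard way to prove that iterates have finite length, i.e. $\sum_k\|x^{k+1}-x^k\|<\infty$, is to assume the Kurdyka-{\L}ojasiewicz (\KL) property. Attouch, Bolte and Svaiter \cite{ABS} showed that this property, together with sufficient decrease, a relative error bound and a continuity condition, gives finite length. Their scheme covers proximal and forward-backward methods, and it was carried over to block coordinate \cite{BST} and inertial \cite{OCBP} methods. Convexity, however, does not imply the \KL{} property, as Bolte, Daniilidis, Ley and Mazet \cite{BDLM} showed in the plane; see also \cite{BP}. Thus this theory does not apply to problem \eqref{pro1} with a general convex loss.

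For convex problems there is a second approach. Manselli and Pucci \cite{MP} bounded the length of steepest descent curves by following the mean width of the convex hull of the curve. This idea grew into the theory of self-contracted curves \cite{DDDL,DDD}, which covers gradient and proximal gradient methods with suitable step sizes \cite{BD,GBR}. It uses the exact Euclidean form of these methods, and convexity alone does not give every method finite length: Ryu \cite{Ryu} constructed a Nesterov trajectory of infinite length. For piecewise convex problems, Dao and Tam \cite{DT} proved local convergence of proximal algorithms, and Alcantara and Lee \cite{AL} obtained global convergence results. Both works use fixed point arguments and, to our knowledge, give no length bound for general convex pieces.

A third approach changes the algorithm. Adly and Attouch \cite{AA1,AA2} added dry friction to inertial methods, and Wu, Wei and Bian \cite{WWB} used it to design an extrapolated hard thresholding algorithm for problem \eqref{pro2}. With a friction coefficient $\epsilon>0$, its length is at most $(F(x^0)-\inf F)/\epsilon$, but its limit is only an $\epsilon$-local minimizer. With $\epsilon=0$, they showed that accumulation points are local minimizers, and obtained no length bound. This leads to the following question. For which nonconvex penalties can one have both finite length and an exact critical point, for every convex loss and without the \KL{} property?

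We show that the answer is piecewise convexity. The main difficulty is that the iterates may leave a piece and return to it many times. Their visits to one piece form a broken trajectory of a convex function, and a uniform bound on the length of broken gradient trajectories is essentially equivalent to the \KL{} property \cite{BDLM}. Hence the pieces cannot be estimated in isolation. We prove instead that a broken trajectory can be long only if its gaps are much longer. For any points $x^0,\dots,x^K$ with nonincreasing values, diameter $D$ and length $\ell$,
\begin{equation}\label{key}
\sum_{k=0}^{K-1}\min\left\{\frac{F(x^k)-F(x^{k+1})}{\dist(0,\partial F(x^k))},\,D\right\}
\le c_nN\,D^{\alpha}\ell^{1-\alpha},\qquad \alpha=2^{1-n}.
\end{equation}
The \KL{} inequality bounds such sums by a constant. A bound that is sublinear in $\ell$ turns out to be enough, and sublinear bounds can be added over finitely many pieces.

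Our contributions are the following. (i) We prove \eqref{key} for every piecewise convex function and show that its exponent is optimal. (ii) We introduce a relaxed \KL{} property that includes both the \KL{} property and convexity, and is stable under finite minima and smooth changes of variables. The theorem of \cite{ABS} holds under this property, with a uniform length bound in the piecewise convex case. (iii) We extend the algorithm of \cite{WWB} to problem \eqref{pro1} and bound its length uniformly in $\epsilon\ge0$, also in the presence of errors. (iv) For piecewise smooth penalties $\sum_ip(x_i)$, we prove that piecewise convexity is necessary for convergence on every convex loss. This separates the $\ell_0$ and capped-$\ell_1$ penalties from SCAD, MCP and $\ell_q$ with $0<q<1$. The constants in our length bounds are doubly exponential in $n$, so their value lies in their uniformity rather than their size.

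Section 2 fixes notation and recalls the tools we need. Section 3 proves \eqref{key} and studies the relaxed \KL{} property. Section 4 treats abstract descent methods and the extrapolated thresholding algorithm, and section 5 adds errors. Section 6 contains the two sharpness results.

\section{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\conv S$ for the convex hull of $S$. The regular and limiting subdifferentials of $F$ are denoted by $\widehat\partial F$ and $\partial F$. Thus $v\in\partial F(x)$ means that there are $x^j\to x$ and $v^j\to v$ with $F(x^j)\to F(x)$ and $v^j\in\widehat\partial F(x^j)$. We set
\[
\alpha_n=2^{1-n},\qquad c_n=201\,n^{5/2}.
\]

The \emph{length} of a finite sequence $x^0,\dots,x^K$ is $\ell=\sum_{k<K}\|x^{k+1}-x^k\|$, and its \emph{diameter} is $D=\max_{j,k}\|x^j-x^k\|$. We have $D\le\ell$, and neither quantity increases when we pass to a subsequence. A sequence is \emph{$F$-decreasing} if it lies in $\dom F$ and $F(x^k)$ is nonincreasing. For $x,y\in\dom F$ with $F(y)\le F(x)$, we define
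\[
q_F(x,y)=\frac{F(x)-F(y)}{\dist(0,\partial F(x))}\in[0,+\infty].
\]
This quotient is $0$ if $F(x)=F(y)$ or $\partial F(x)=\emptyset$, and it is $+\infty$ if $F(x)>F(y)$ and $0\in\partial F(x)$.

\begin{definition}\cite{ABS}
A proper l.s.c. function $F$ has the \emph{\KL{} property} at $\bar x\in\dom F$ if there are a neighborhood $U$ of $\bar x$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta]\to[0,+\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'(F(x)-F(\bar x))\,\dist(0,\partial F(x))\ge1
\quad\mbox{whenever $x\in U$ and $F(\bar x)<F(x)<F(\bar x)+\eta$.}
\]
\end{definition}

\begin{lemma}\cite{RW}\label{lem:calc}
Let $F$ be proper and l.s.c.
\begin{itemize}
\item[$(i)$] If $x^j\to x\in\dom F$, $F(x^j)\to F(x)$ and $\partial F(x^j)\ni v^j\to v$, then $v\in\partial F(x)$. If $x$ minimizes $F$, then $0\in\partial F(x)$. If $F$ is convex, then $\partial F$ is the subdifferential of convex analysis.
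\item[$(ii)$] If $G$ is locally Lipschitz, then $\partial(F+G)\subseteq\partial F+\partial G$, with equality if $G$ is $C^1$.
\item[$(iii)$] If $\Psi$ is a $C^1$ mapping, its Jacobian $\nabla\Psi(x)$ has full row rank and $\Psi(x)\in\dom F$, then $\partial(F\circ\Psi)(x)=\nabla\Psi(x)^{\mathrm T}\partial F(\Psi(x))$.
\end{itemize}
\end{lemma}

The next rule is standard, and we include its short proof.

\begin{lemma}\label{lem:min}
Let $F=\min\{F_1,\dots,F_N\}$, where each $F_i$ is proper and l.s.c. If $v\in\partial F(x)$, then there is an index $i$ with $F_i(x)=F(x)$ and $v\in\partial F_i(x)$.
\end{lemma}
\begin{proof}
Take $x^j$ and $v^j$ as in the definition of $\partial F(x)$. Along a subsequence, $F(x^j)=F_i(x^j)$ for a fixed $i$. Since $F_i\ge F$, we have $v^j\in\widehat\partial F_i(x^j)$. Lower semicontinuity gives $F_i(x)\le\lim_jF_i(x^j)=F(x)\le F_i(x)$, and the claim follows.
\end{proof}

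\begin{lemma}\cite{ALM}\label{lem:ext}
Let $\{x^k\}$ be a family of distinct points of $\R^n$, and let $f_k\in\R$, $G^k\in\R^n$ and $L>0$ satisfy
\[
f_j-f_k-\ip{G^k}{x^j-x^k}\ge\frac1{2L}\|G^j-G^k\|^2\quad\mbox{for all }j,k.
\]
Then there is a convex function $f:\R^n\to\R$ with an $L$-Lipschitz gradient such that $f(x^k)=f_k$ and $\nabla f(x^k)=G^k$ for all $k$.
\end{lemma}

\section{Characteristics of piecewise convex functions}
Inequality \eqref{key} comes from a geometric fact about arbitrary finite sequences. As in \cite{MP,DDDL}, we follow the support function of a growing convex hull. Those works integrate its increments over all directions. We need to add up the largest increments instead, and we do so by slicing, one dimension at a time.

\begin{lemma}\label{lem:aff}
Let $m\ge0$ and $Q=[-1,1]^m$. Let $a_k(\omega)=\ip{\omega}{p^k}+b_k$, $k=0,\dots,K$, be affine functions on $Q$, and put $\phi_k=\max_{j\le k}a_j$. Suppose that $0<\Delta\le\Lambda$,
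\[
\sum_{k=1}^K\|p^k-p^{k-1}\|_1\le\Lambda\qquad\mbox{and}\qquad \phi_K-a_0\le\Delta\ \mbox{ on }Q.
\]
Then
\[
\sum_{k=1}^K\max_Q\,(\phi_k-\phi_{k-1})\le100(m+1)\,\Lambda\,(\Delta/\Lambda)^{2^{-m}}.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, the set $Q$ is a point, and the sum telescopes to at most $\Delta$. Let $m\ge1$, and put $\rho=(\Delta/\Lambda)^{2^{-m}}$ and $h_k=\max_Q(\phi_k-\phi_{k-1})$.

Deleting the indices $k\ge1$ with $h_k=0$ preserves the hypotheses and the sum. We may therefore assume that $h_k>0$ for all $k\ge1$. If $h_k$ is attained at $\omega^k\in Q$, then
\begin{equation}\label{act}
a_k(\omega^k)=\phi_k(\omega^k)=\phi_{k-1}(\omega^k)+h_k.
\end{equation}
For $1\le l\le m$ and $t\in[-1,1]$, let $h_k(l,t)\ge0$ be the maximum of $\phi_k-\phi_{k-1}$ on the slice $\{\omega\in Q:\omega_l=t\}$. The induction hypothesis applies on each slice and gives
\begin{equation}\label{slice}
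\sum_{k=1}^Kh_k(l,t)\le100m\Lambda\rho^2.
\end{equation}

Fix $\eta>0$. We split $\{1,\dots,K\}$ into blocks, working backwards from $j=K$. Given $j\ge1$, let $i$ be the largest index in $\{1,\dots,j-1\}$ with $\|\omega^i-\omega^j\|_\infty>\eta$, and let $i=0$ if there is none. Then $\{i+1,\dots,j\}$ is a block, and we continue with $i$ in place of $j$. For this block, define
\[
S=\sum_{k=i+1}^jh_k,\qquad R=\sum_{k=i+1}^j\|p^k-p^{k-1}\|_1,\qquad \psi=a_j-\phi_i.
\]
The function $\psi$ is concave. For $k$ in the block, we have $\|\omega^k-\omega^{i+1}\|_\infty\le2\eta$, and $(a_k-a_{k-1})(\omega^k)\ge h_k$ by \eqref{act}. Hence
\begin{equation}\label{first}
\psi(\omega^{i+1})=h_{i+1}+\sum_{k=i+2}^j(a_k-a_{k-1})(\omega^{i+1})\ge S-2\eta R.
\end{equation}
We distinguish two cases.

\textbf{(a)} If $i=0$, which happens for one block only, then $\psi\le\Delta$. Thus $S\le\Delta+2\eta R$.

\textbf{(b)} If $i\ge1$, put $r=\|\omega^i-\omega^j\|_\infty>\eta$. By \eqref{act}, we have $\psi(\omega^j)\ge0$ and
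\[
\psi(\omega^i)=(a_j-a_i)(\omega^i)\ge(a_j-a_i)(\omega^j)-rR\ge-rR.
\]
For $0\le\lambda\le\eta/r$, consider the point
\[
\omega(\lambda)=\tfrac12\omega^{i+1}+\tfrac12\big((1-\lambda)\omega^j+\lambda\omega^i\big)\in Q.
\]
Concavity and \eqref{first} give
\[
(\phi_j-\phi_i)(\omega(\lambda))\ge\psi(\omega(\lambda))\ge\tfrac12(S-3\eta R).
\]
As $\lambda$ varies, some coordinate $l$ of $\omega(\lambda)$ runs through an interval of length $\eta/2$. For each $t$ in that interval, the slice $\{\omega_l=t\}$ contains a point $\omega(\lambda)$, so $\sum_{k=i+1}^jh_k(l,t)\ge\frac12(S-3\eta R)$. Integrating in $t$, we obtain
\[
S\le3\eta R+\frac4\eta\sum_{l=1}^m\int_{-1}^1\sum_{k=i+1}^jh_k(l,t)\,dt.
\]

Summing over all blocks and using \eqref{slice} yields
\[
\sum_{k=1}^Kh_k\le\Delta+3\eta\Lambda+\frac{800m^2\Lambda\rho^2}{\eta}.
\]
Take $\eta=16m\rho$. Since $\Delta\le\Lambda\rho$, the right-hand side is at most $(1+98m)\Lambda\rho$.
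\end{proof}

\begin{theorem}\label{th:hull}
Every finite sequence $x^0,\dots,x^K$ in $\R^n$ with diameter $D$ and length $\ell>0$ satisfies
\[
\sum_{k=0}^{K-1}\dist\big(x^k,\conv\{x^{k+1},\dots,x^K\}\big)\le200\,n^{5/2}D^{\alpha_n}\ell^{1-\alpha_n}.
\]
\end{theorem}

\begin{proof}
Put $y^k=x^{K-k}$ and $\phi_k(\omega)=\max_{j\le k}\ip{\omega}{y^j}$. By separation and positive homogeneity,
\[
\dist\big(y^k,\conv\{y^0,\dots,y^{k-1}\}\big)=\max_{\|\omega\|=1}(\phi_k-\phi_{k-1})(\omega)\le\max_{\|\omega\|_\infty=1}(\phi_k-\phi_{k-1})(\omega).
\]
The set $\{\|\omega\|_\infty=1\}$ is the union of $2n$ copies of $[-1,1]^{n-1}$. On each copy, Lemma \ref{lem:aff} applies with $m=n-1$, $\Lambda=\sqrt n\,\ell$ and $\Delta=\sqrt n\,D$. Adding the $2n$ bounds proves the result.
\end{proof}

We can now prove the central estimate of this paper.

\begin{theorem}\label{th:key}
Let $F$ be piecewise convex with $N$ pieces on $\R^n$. Let $x^0,\dots,x^K$ be an $F$-decreasing sequence with diameter $D$ and length $\ell>0$, and put $q_k=q_F(x^k,x^{k+1})$. Then
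\begin{equation}\label{main}
\sum_{k=0}^{K-1}\min\{q_k,D\}\le c_nN\,D^{\alpha_n}\ell^{1-\alpha_n}.
\end{equation}
In particular, if the left-hand side is at least $\theta(\ell-A)$ for some $\theta\in(0,1]$ and $A\ge D$, then
\begin{equation}\label{absorb}
\ell\le(2c_nN/\theta)^{2^{n-1}}A.
\end{equation}
\end{theorem}

\begin{proof}
Let $F_1,\dots,F_N$ be the pieces. For each $k$ with $q_k>0$, let $v^k$ be an element of least norm of the nonempty closed set $\partial F(x^k)$. By Lemma \ref{lem:min}, these indices can be divided into classes $I_1,\dots,I_N$ such that $F(x^k)=F_i(x^k)$ and $v^k\in\partial F_i(x^k)$ for $k\in I_i$. If $k<j$ both belong to $I_i$, the convexity of $F_i$ gives
\[
\ip{v^k}{x^k-x^j}\ge F(x^k)-F(x^j)\ge F(x^k)-F(x^{k+1})>0.
\]
Therefore, unless $k$ is the last element of $I_i$, we have $v^k\neq0$ and
\[
q_k\le\dist\big(x^k,\conv\{x^j:j\in I_i,\ j>k\}\big).
\]
By Theorem \ref{th:hull} for the subsequence indexed by $I_i$, these terms add up to at most $200n^{5/2}D^{\alpha_n}\ell^{1-\alpha_n}$. The last element of $I_i$ contributes at most $D\le D^{\alpha_n}\ell^{1-\alpha_n}$ to the sum in \eqref{main}. Summing over $i$ proves \eqref{main}.

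If $\ell\le2A$, then \eqref{absorb} is clear. Otherwise $\theta\ell/2\le c_nNA^{\alpha_n}\ell^{1-\alpha_n}$, which is \eqref{absorb}.
\end{proof}

For convergence alone, only a local and qualitative form of \eqref{main} is needed.

\begin{definition}\label{def:rkl}
A proper l.s.c. function $F$ has the \emph{relaxed \KL{} property} at $\bar x\in\dom F$ if there are a neighborhood $U$ of $\bar x$ and $\eta>0$ such that the following holds. For every $\delta>0$ there is $C<+\infty$ with
\begin{equation}\label{rkl}
\sum_{k=0}^{K-1}\min\{q_F(x^k,x^{k+1}),1\}\le C+\delta\sum_{k=0}^{K-1}\|x^{k+1}-x^k\|
\end{equation}
for all finite $F$-decreasing sequences in $\{x\in U:F(\bar x)<F(x)<F(\bar x)+\eta\}$.
\end{definition}

The last term in \eqref{rkl} has the form of the work done by a dry friction of size $\delta$. Unlike the friction in \cite{AA1,WWB}, it appears only in the analysis.

\begin{proposition}\label{prop:class}
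A proper l.s.c. function $F$ has the relaxed \KL{} property at $\bar x\in\dom F$ in each of the following cases.
\begin{itemize}
\item[$(i)$] $F$ has the \KL{} property at $\bar x$.
\item[$(ii)$] There is $\rho\ge0$ such that, for all $x,y$ near $\bar x$ and all $v\in\partial F(x)$,
\[
F(y)\ge F(x)+\ip{v}{y-x}-\rho\|v\|\,\|y-x\|^2.
\]
\item[$(iii)$] $F=\min\{F_1,\dots,F_N\}$ with proper l.s.c. functions $F_i$, and every $F_i$ with $F_i(\bar x)=F(\bar x)$ has the relaxed \KL{} property at $\bar x$.
\item[$(iv)$] $F=G\circ\Psi$, where $\Psi$ is $C^1$, $\nabla\Psi(\bar x)$ has full row rank, and $G$ has the relaxed \KL{} property at $\Psi(\bar x)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $q_k=q_F(x^k,x^{k+1})$.

$(i)$ Put $t_k=F(x^k)-F(\bar x)$. The \KL{} inequality and concavity give
\[
q_k\le\varphi'(t_k)(t_k-t_{k+1})\le\varphi(t_k)-\varphi(t_{k+1}).
\]
Hence \eqref{rkl} holds with $C=\varphi(\eta)$, even for $\delta=0$.

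$(ii)$ We may assume that $\bar x=0$ and that the inequality holds on $U\subseteq B(0,1)$. The map $x\mapsto\hat x=(x,\|x\|^2)\in\R^{n+1}$ is $3$-Lipschitz on $U$. For $x\in U$ and $v\in\partial F(x)$, put $\hat v=(v+2\rho\|v\|x,\,-\rho\|v\|)$. Then $\|\hat v\|\le(1+3\rho)\|v\|$, and the assumption reads $F(y)\ge F(x)+\ip{\hat v}{\hat y-\hat x}$. As in the proof of Theorem \ref{th:key},
\[
q_k\le(1+3\rho)\dist\big(\hat x^k,\conv\{\hat x^j:j>k\}\big).
\]
By Theorem \ref{th:hull} in $\R^{n+1}$, the sum of the $q_k$ is at most a constant times $\ell^{1-\alpha_{n+1}}$, where $\ell$ is the length of $\{x^k\}$. This implies \eqref{rkl}.

$(iii)$ Choose $U$ and $\eta$ that work for all $F_i$ with $F_i(\bar x)=F(\bar x)$. By lower semicontinuity, we can shrink them so that all other $F_i$ exceed $F(\bar x)+\eta$ on $U$. Divide the indices with $q_k>0$ into classes $I_i$ as in the proof of Theorem \ref{th:key}. The subsequence indexed by $I_i$ is $F_i$-decreasing. If $k'$ is the successor of $k$ in $I_i$, then $q_k\le q_{F_i}(x^k,x^{k'})$, because the numerator does not decrease and the denominator does not increase. Apply \eqref{rkl} to each class with $\delta/N$ in place of $\delta$, and add $N$ for the last elements of the classes.

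$(iv)$ On a small ball around $\bar x$, the map $\Psi$ is Lipschitz, and $\|\nabla\Psi(x)^{\mathrm T}v\|\ge c\|v\|$ for some $c\in(0,1]$. Lemma \ref{lem:calc}$(iii)$ gives $q_k\le c^{-1}q_G(\Psi(x^k),\Psi(x^{k+1}))$. It remains to apply \eqref{rkl} to $G$ with a smaller $\delta$.
\end{proof}

\begin{remark}
Case $(ii)$ with $\rho=0$ covers convex functions, so piecewise convex functions have the relaxed \KL{} property at every point of their domain. Case $(ii)$ also covers $C^1$ geodesically convex functions on a smooth Riemannian manifold, read in a chart. Indeed, they satisfy $F(y)\ge F(x)+dF_x(\exp_x^{-1}y)$ locally, and $\exp_x^{-1}y=y-x+O(\|y-x\|^2)$. By $(iii)$, such pieces can be mixed freely with \KL{} pieces.
\end{remark}

\section{Algorithms and their convergence analysis}
Throughout this section, we write $d_k=\|x^{k+1}-x^k\|$. We begin with the abstract descent methods of \cite{ABS}. For constants $a,b>0$ and $x^0\in\dom F$, their conditions are as follows.
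\begin{itemize}
\item[(H1)] $F(x^{k+1})+a\,d_k^2\le F(x^k)$ for all $k\ge0$.
\item[(H2)] $\dist(0,\partial F(x^{k+1}))\le b\,d_k$ for all $k\ge0$.
\item[(H3)] There is a subsequence with $x^{k_j}\to\bar x$ and $F(x^{k_j})\to F(\bar x)$.
\end{itemize}
Conditions (H1) and (H2) imply
\begin{equation}\label{gain}
q_F(x^k,x^{k+1})\ge\frac ab\,(2d_k-d_{k-1}),\quad\forall k\ge1.
\end{equation}
This is trivial if $d_k=0$, and the left-hand side is $+\infty$ if $d_k>0=d_{k-1}$. In the remaining case it follows from $d_k^2/d_{k-1}\ge2d_k-d_{k-1}$.

\begin{theorem}\label{th:abs}
Let $F$ be proper and l.s.c., and let $\{x^k\}$ satisfy {\rm(H1)--(H3)}. If $F$ has the relaxed \KL{} property at $\bar x$, then $\sum_{k=0}^\infty d_k<+\infty$, $x^k\to\bar x$ and $0\in\partial F(\bar x)$.
\end{theorem}

\begin{proof}
By (H1) and (H3), $F(x^k)$ decreases to $F(\bar x)$ and $d_k\to0$. Suppose that $\sum_kd_k=+\infty$. Then $F(x^k)>F(\bar x)$ for all $k$, since otherwise (H1) would make the sequence eventually constant. Take $U$ and $\eta$ from Definition \ref{def:rkl}, and $\rho>0$ with $B(\bar x,3\rho)\subseteq U$. Choose $k_0$ such that
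\[
F(x^k)<F(\bar x)+\eta\quad\mbox{and}\quad d_k\le\min\{\rho/2,\ b/(2a)\},\qquad\forall k\ge k_0.
\]

There are arbitrarily large indices $i>k_0$ with $x^i\in B(\bar x,\rho)$. For such an $i$, let $j$ be the first index with $\sum_{k=i}^{j-1}d_k\ge\rho$. The run $x^i,\dots,x^j$ has length at most $3\rho/2$, so it lies in $B(\bar x,3\rho)$. For $k\ge k_0$, the right-hand side of \eqref{gain} is at most $1$. Hence
\[
\sum_{k=i}^{j-1}\min\{q_F(x^k,x^{k+1}),1\}\ge\frac ab\Big(\sum_{k=i}^{j-1}d_k-d_{i-1}\Big)\ge\frac{a\rho}{2b}.
\]
Join $J$ such runs with disjoint index sets, in their natural order. The result is an $F$-decreasing sequence of length at most $J(3\rho/2+6\rho)\le8\rho J$. Inequality \eqref{rkl} with $\delta=a/(32b)$ gives
\[
\frac{a\rho}{2b}J\le C+\frac{a\rho}{4b}J,
\]
which is false for large $J$. Thus the length is finite, and the sequence converges to $\bar x$. Finally, $0\in\partial F(\bar x)$ by (H2) and Lemma \ref{lem:calc}$(i)$.
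\end{proof}

For piecewise convex functions, the bound is uniform and (H3) is not needed.

\begin{theorem}\label{th:unif}
Let $F$ be piecewise convex with $N$ pieces on $\R^n$. If $\{x^k\}$ satisfies {\rm(H1)} and {\rm(H2)} and lies in a set of diameter $D<+\infty$, then
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le2\big(2c_nN\max\{2,b/a\}\big)^{2^{n-1}}D.
\]
\end{theorem}

\begin{proof}
Let $\ell$ and $D'\le D$ be the length and diameter of $x^0,\dots,x^K$, where we may assume $\ell>0$. Put $\theta=\min\{1/2,a/b\}$. By \eqref{gain} and $D'\ge d_k$,
\[
\sum_{k=1}^{K-1}\min\{q_F(x^k,x^{k+1}),D'\}\ge\theta\sum_{k=1}^{K-1}(2d_k-d_{k-1})\ge\theta(\ell-2D).
\]
Apply \eqref{absorb} with $A=2D$, and let $K\to\infty$.
\end{proof}

\begin{remark}
The verification of (H1)--(H3) for the proximal, forward-backward and block coordinate methods in \cite{ABS,BST} does not use the \KL{} property. Hence both theorems apply to those methods. Moreover, finite length and (H2) give
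\[
\min_{K<k\le2K}\dist(0,\partial F(x^k))\le\frac bK\sum_{k\ge K}d_k=o(1/K),
\]
whereas square summability of the steps gives only $o(1/\sqrt K)$.
\end{remark}

We now turn to methods with inertia, Hessian-driven damping and dry friction, which need not satisfy (H1) or (H2). Algorithm \ref{alg1} is the method of \cite{WWB}, written for a general piecewise convex $g$. Its subproblem always has a solution, because its objective is the minimum of finitely many closed strongly convex functions. The choice $\mu=\tau=\epsilon=0$ gives the proximal gradient method.

\begin{algorithm}[ht]
\caption{Extrapolated Thresholding Algorithm for Problem \eqref{pro1}}\label{alg1}
\begin{algorithmic}[1]
\Require $x^{-1}=x^0\in\dom g$, $s>0$ and $\mu,\tau,\epsilon\ge0$ with $\sigma:=1-2\mu-(1+2\tau)sL_f>0$.
\For{$k=0,1,2,\dots$}
\State $v^k=\frac{\mu}{s}(x^k-x^{k-1})-\tau\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)$
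\State $z^k=x^k+s\big(v^k-\nabla f(x^k)\big)$
\State $x^{k+1}\in\arg\min_x\big\{g(x)+\epsilon\|x-x^k\|_1+\frac1{2s}\|x-z^k\|^2\big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the energy of \cite{WWB} and, as in \cite{OCBP}, regard it as a function on a larger space. Put $d_{-1}=0$ and
\[
\kappa=\frac\mu s+\tau L_f,\qquad H(x,r)=F(x)+\frac\kappa2r^2,\qquad y^k=(x^k,d_{k-1})\in\R^{n+1}.
\]
Then $H$ is piecewise convex with $N$ pieces, $\|v^k\|\le\kappa d_{k-1}$ and $\sigma=1-sL_f-2s\kappa$.

\begin{lemma}\label{lem:est}
Every sequence generated by Algorithm \ref{alg1} satisfies
\begin{align}
H(y^k)-H(y^{k+1})&\ge\epsilon d_k+\frac{\sigma}{2s}d_k^2,&&\forall k\ge0,\label{dec}\\
\dist(0,\partial H(y^k))&\le\epsilon\sqrt n+\frac2s(d_{k-1}+d_{k-2}),&&\forall k\ge1.\label{rel}
\end{align}
\end{lemma}

\begin{proof}
Comparing $x^{k+1}$ with $x^k$ in the subproblem, we get
\[
g(x^{k+1})+\epsilon d_k+\frac1{2s}d_k^2+\ip{\nabla f(x^k)-v^k}{x^{k+1}-x^k}\le g(x^k).
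\]
We also have $f(x^{k+1})\le f(x^k)+\ip{\nabla f(x^k)}{x^{k+1}-x^k}+\frac{L_f}2d_k^2$ and $\ip{v^k}{x^{k+1}-x^k}\le\frac\kappa2(d_k^2+d_{k-1}^2)$. These three inequalities give \eqref{dec}.

By Lemma \ref{lem:calc} and the optimality of $x^k$, there is $\xi^k\in[-1,1]^n$ such that
\begin{equation}\label{sub}
w^k:=\nabla f(x^k)-\nabla f(x^{k-1})+v^{k-1}-\frac1s(x^k-x^{k-1})-\epsilon\xi^k\in\partial F(x^k).
\end{equation}
Then $(w^k,\kappa d_{k-1})\in\partial H(y^k)$, and the norm of this vector is at most
\[
\epsilon\sqrt n+(1/s+L_f+\kappa)d_{k-1}+\kappa d_{k-2}.
\]
Since $L_f+\kappa\le1/s$, this proves \eqref{rel}.
\end{proof}

\begin{theorem}\label{th:alg}
Let $\{x^k\}$ be generated by Algorithm \ref{alg1} with any $\epsilon\ge0$, and suppose that it lies in a set of diameter $D<+\infty$. This is the case if $F$ is level bounded. With $\theta=\min\{1/\sqrt n,\ \sigma/32\}$, we have
\[
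\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le6\,(12c_{n+1}N/\theta)^{2^n}D.
\]
The limit $x^\infty$ satisfies $\partial F(x^\infty)\cap[-\epsilon,\epsilon]^n\ne\emptyset$. In particular, it is a critical point of $F$ when $\epsilon=0$.
\end{theorem}

\begin{proof}
By \eqref{dec}, $\{y^k\}$ is $H$-decreasing, so $F(x^k)\le F(x^0)$. This proves the claim about level bounded $F$.

For $k\ge1$, put $r_k=d_{k-1}+d_{k-2}$. If $d_k>r_k/4$, then Lemma \ref{lem:est} gives
\begin{equation}\label{ratio}
q_H(y^k,y^{k+1})\ge\frac{\epsilon+\sigma d_k/(4s)}{\epsilon\sqrt n+8d_k/s}\,d_k\ge\theta d_k.
\end{equation}
Fix $K$, and let $\ell$ be the length of $x^0,\dots,x^K$, which we may assume positive. Let $\ell'$ and $D'$ be the length and diameter of $y^0,\dots,y^K$. Then $\ell\le\ell'\le3\ell$, and $d_k\le D'\le2D$ for $k<K$. By \eqref{ratio},
\begin{equation}\label{summed}
\sum_{k=1}^{K-1}\min\{q_H(y^k,y^{k+1}),D'\}\ge\theta\sum_{k=1}^{K-1}\Big(d_k-\frac{r_k}4\Big).
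\end{equation}
The right-hand side is at least $\theta(\ell/2-D)\ge\frac\theta6(\ell'-6D)$. Apply \eqref{absorb} to $H$ on $\R^{n+1}$ with $A=6D$ and with $\theta/6$ in place of $\theta$. Letting $K\to\infty$ proves the length bound.

Hence $x^k\to x^\infty$, $v^k\to0$, and $\{z^k\}$ converges. By lower semicontinuity, $F(x^\infty)\le\liminf_kF(x^k)<+\infty$. Comparing $x^{k+1}$ with $x^\infty$ in the subproblem gives $\limsup_kg(x^{k+1})\le g(x^\infty)$. Thus $F(x^k)\to F(x^\infty)$. By \eqref{sub}, the sequence $\{w^k\}$ has an accumulation point in $[-\epsilon,\epsilon]^n$, and this point belongs to $\partial F(x^\infty)$ by Lemma \ref{lem:calc}$(i)$.
\end{proof}

\begin{corollary}\label{cor:l0}
Consider problem \eqref{pro2} with $f$ level bounded on $\Omega$. Let $\{x^k\}$ be generated by \cite[Algorithm 1]{WWB}, with time step $h>0$, Hessian damping $\beta\ge0$, viscous damping $\gamma>\frac1h+(2\beta+h)L_f$ and any $\epsilon\ge0$. Then its length is at most $C(n,\sigma)$ times its diameter, where
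\[
\sigma=\frac{h\gamma-1-h(2\beta+h)L_f}{1+h\gamma}.
\]
The constant depends in no other way on $f$, and it does not depend on $\epsilon$, $\lambda_1$, $\lambda_2$ or $\Omega$. For $\epsilon=0$, the whole sequence converges with finite length to a local minimizer of problem \eqref{pro2}.
\end{corollary}

\begin{proof}
Multiply the subproblem of \cite[Algorithm 1]{WWB} by $1+h\gamma$ and substitute $x=x^k+hy$ for its variable $y$. This gives Algorithm \ref{alg1} with $s=h^2/(1+h\gamma)$, $\mu=1/(1+h\gamma)$ and $\tau=\beta/h$. Theorem \ref{th:alg} applies with $N=3^n$. For $\epsilon=0$, every accumulation point is a local minimizer under the present assumptions by \cite[Theorem 4.3]{WWB}.
\end{proof}

\section{Errors and perturbations}
We now allow an error $e^k\in\R^n$ in the gradient step, as in \cite[Algorithm 2]{WWB}. That is, the point $z^k$ in Algorithm \ref{alg1} is replaced by
\begin{equation}\label{err}
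z^k=x^k+s\big(v^k-\nabla f(x^k)+e^k\big).
\end{equation}
We store the remaining errors in one more variable. Auxiliary variables of this kind are known from the \KL{} analysis of inexact methods; see, e.g., \cite{BPR}. Here the added term only has to be convex, so it can be fitted to the error sequence.

\begin{theorem}\label{th:err}
Let $\{x^k\}$ be generated by Algorithm \ref{alg1} with \eqref{err} and any $\epsilon\ge0$. Suppose that $\|e^k\|\le\bar e_k$, where $\{\bar e_k\}$ is nonincreasing and summable. Suppose also that $\{x^k\}$ lies in a set of diameter $D<+\infty$, which is the case if $F$ is level bounded. Then, with $\theta$ as in Theorem \ref{th:alg},
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le6\,(12c_{n+2}N/\theta)^{2^{n+1}}\Big(D+\frac s\sigma\sum_{k=0}^\infty\bar e_k\Big),
\]
and the limit satisfies $\partial F(x^\infty)\cap[-\epsilon,\epsilon]^n\ne\emptyset$.
\end{theorem}

\begin{proof}
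Put $t_k=s\sum_{j\ge k}\bar e_j$. Let $\chi$ be the continuous function on $[0,t_0]$ with $\chi(0)=0$ and slope $\bar e_k/\sigma$ on $[t_{k+1},t_k]$, and let $\chi=+\infty$ elsewhere. Since $\{\bar e_k\}$ is nonincreasing, $\chi$ is convex. It is also nonnegative and l.s.c., and
\[
\chi(t_k)-\chi(t_{k+1})=\frac s\sigma\bar e_k^2,\qquad \frac{\bar e_k}\sigma\in\partial\chi(t_k).
\]
Define $\tilde H(x,r,t)=H(x,r)+\chi(t)$ and $\tilde y^k=(y^k,t_k)$. Then $\tilde H$ is piecewise convex with $N$ pieces on $\R^{n+2}$.

In the proof of Lemma \ref{lem:est}, the vector $v^k$ is now replaced by $v^k+e^k$. This lowers the right-hand side of \eqref{dec} by at most $\bar e_kd_k\le\frac\sigma{4s}d_k^2+\frac s\sigma\bar e_k^2$, and it adds $e^{k-1}$ to $w^k$. Since $\bar e_{k-1}+\bar e_k/\sigma\le2\bar e_{k-1}/\sigma$, we obtain
\[
\tilde H(\tilde y^k)-\tilde H(\tilde y^{k+1})\ge\epsilon d_k+\frac\sigma{4s}d_k^2\quad(k\ge0),\qquad
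\dist(0,\partial\tilde H(\tilde y^k))\le\epsilon\sqrt n+\frac2s\tilde r_k\quad(k\ge1),
\]
where $\tilde r_k=d_{k-1}+d_{k-2}+s\bar e_{k-1}/\sigma$. The first inequality gives $F(x^k)\le F(x^0)+\chi(t_0)$, which proves the claim about level bounded $F$.

These two inequalities show that \eqref{ratio} and \eqref{summed} hold for $\tilde H$, $\tilde y^k$ and $\tilde r_k$. The length and diameter of $\tilde y^0,\dots,\tilde y^K$ satisfy $\ell\le\ell'\le3\ell+t_0$ and $D'\le2D+t_0$. As $\sigma\le1$, the right-hand side of \eqref{summed} is at least
\[
\theta\Big(\frac\ell2-D-\frac{t_0}{4\sigma}\Big)\ge\frac\theta6(\ell'-A),\qquad A=6\Big(D+\frac{t_0}\sigma\Big)\ge D'.
\]
The length bound follows from \eqref{absorb} in $\R^{n+2}$. Since $e^k\to0$, the last paragraph of the proof of Theorem \ref{th:alg} applies unchanged.
\end{proof}

For instance, errors of size $O(k^{-1-\delta})$ with any $\delta>0$ preserve finite length, even without dry friction.

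\section{Sharpness examples}
We first show that the exponent $\alpha_n=2^{1-n}$ in Theorems \ref{th:hull} and \ref{th:key} is optimal.

\begin{example}
Let $n\ge2$, let $M\ge2$ be an integer, and put $M_l=M^{2^{l-1}}$ for $l=1,\dots,n$. Then $M_l^2=M_{l+1}$ for $l<n$, and $M_1\cdots M_{l-1}=M_l/M$. There are $P=M^{2^n-1}$ integer vectors $j$ with $0\le j_l<M_l$ for all $l$. We list them like the readings of a counter, with $j_1$ changing fastest, and set
\[
y(j)=\Big(M_1j_1,\dots,M_{n-1}j_{n-1},\ j_n-\sum_{l<n}j_l^2\Big),\qquad
\omega(j)=\Big(\frac{2j_1}{M_1},\dots,\frac{2j_{n-1}}{M_{n-1}},\ 1\Big).
\]
Then $\|\omega(j)\|\le2\sqrt n$. If $j'$ precedes $j$, then $j'_n\le j_n$, and so
\[
\ip{\omega(j)}{y(j)-y(j')}=\sum_{l<n}(j_l-j'_l)^2+j_n-j'_n\ge1.
\]
A step that raises $j_l$ and resets the lower digits has length $O(M_l)$, with a constant depending only on $n$. There are at most $PM/M_l$ such steps. Hence the list has length $\ell=O(M^{2^n})$, and its diameter is $D=O(M^{2^{n-1}})$.

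Let $x^k$ and $\omega^k$, $k=0,\dots,P-1$, be the vectors $y(j)$ and $\omega(j)$ in reverse order. With $R=2+2\sqrt nD$, define the convex function
\[
F(x)=\max_k\ R^{-k}\big(1+\ip{\omega^k}{x-x^k}\big).
\]
At $x^i$, the terms with $k<i$ are nonpositive and those with $k>i$ are less than $R^{-i}$. Thus $F(x^i)=R^{-i}$ and $R^{-i}\omega^i\in\partial F(x^i)$, which gives $q_F(x^i,x^{i+1})\ge1/(4\sqrt n)$. The left-hand sides in Theorems \ref{th:hull} and \ref{th:key} are therefore at least $(P-1)/(4\sqrt n)$. A bound $CD^{\alpha}\ell^{1-\alpha}$ with $\alpha\in(0,1]$ would give
\[
M^{2^n-1}=O\big(M^{2^n-2^{n-1}\alpha}\big)\quad\mbox{as }M\to\infty,
\]
and this forces $\alpha\le2^{1-n}$.
\end{example}

Next, we answer the question of section \ref{intro} for coordinatewise penalties. The use of a spiral follows the classical examples of nonconvergent gradient dynamics; see \cite{AMA}. Here the loss remains convex, and the penalty supplies the negative curvature.

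\begin{theorem}\label{th:iff}
Let $p:\R\to\R$ be l.s.c., bounded below and $C^2$ outside a finite set $Z$. Let $n\ge2$ and $g(x)=\sum_{i=1}^np(x_i)$. The following statements are equivalent.
\begin{itemize}
\item[$(i)$] $p''\ge0$ outside $Z$.
\item[$(ii)$] $g$ is piecewise convex.
\item[$(iii)$] For every convex $f$ with a Lipschitz gradient and all admissible parameters, every bounded sequence generated by Algorithm \ref{alg1} has finite length.
\item[$(iv)$] For every level bounded convex $f$ with an $L_f$-Lipschitz gradient and every $s\in(0,1/L_f)$, every proximal gradient sequence for $f+g$ with step size $s$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$ The points of $Z$ and the components of $\R\setminus Z$ partition $\R$ into finitely many convex sets, and $p$ is convex on each of them. Extend each restriction of $p$ by $+\infty$ and take its l.s.c. hull. The hull is convex, equals $p$ on the given set, and is at least $p$ everywhere because $p$ is l.s.c. So $p$ is the minimum of these hulls, and $g$ is a sum of piecewise convex functions.

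$(ii)\Rightarrow(iii)$ This is Theorem \ref{th:alg}.

$(iii)\Rightarrow(iv)$ The method does not increase the level bounded function $f+g$, so its iterates are bounded.

$(iv)\Rightarrow(i)$ Suppose that $p''(t_0)<0$ for some $t_0\notin Z$. Choose $\nu,\rho>0$ such that $p$ is $C^2$ with $\nu\le-p''\le2\nu$ on $[t_0-3\rho,t_0+3\rho]$, and put $I=[t_0-2\rho,t_0+2\rho]$. For every sufficiently small $s>0$,
\[
p(u)>p(t)+p'(t)(u-t)-\frac{(u-t)^2}{2s},\qquad\forall t\in I,\ u\ne t.
\]
This follows from Taylor's formula if $|u-t|\le\rho$, and from the lower bound on $p$ otherwise. Fix such an $s<1/(19\nu)$. Then each $x\in I^n$ is the unique minimizer of $g+\frac1{2s}\|\cdot-x-s\nabla g(x)\|^2$.

For $k\ge k_0\ge3$, define
\[
x^k=(t_0,\dots,t_0)+\rho\Big(1+\frac1{\ln k}\Big)\big(\cos(\ln k),\ \sin(\ln k),\ 0,\dots,0\big)\in I^n.
\]
These points are distinct and accumulate at every point of a circle. Put $\Delta^k=x^{k+1}-x^k$ and $G^k=-\nabla g(x^{k+1})-\Delta^k/s$. If $\nabla f(x^k)=G^k$ for all $k$, then
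\[
x^k-s\nabla f(x^k)=x^{k+1}+s\nabla g(x^{k+1}),
\]
so $\{x^k\}$ is the proximal gradient sequence starting from $x^{k_0}$. It remains to construct such an $f$.

We have $\Delta^k=O(1/k)$ and $\Delta^{k+1}-\Delta^k=O(1/k^2)$. Define
\[
w^k=G^k+\nabla g(x^k)=-\frac{\Delta^k}s-\int_0^1\nabla^2g(x^k+t\Delta^k)\Delta^k\,dt,\qquad
u_k=-\sum_{i\ge k}\ip{w^i}{\Delta^i}.
\]
Then $w^k=O(1/k)$ and $u_k=O(1/k)$. The uniform continuity of $\nabla^2g$ on $I^n$ gives $w^{k+1}-w^k=o(1/k)$. We claim that
\begin{equation}\label{whit}
\|w^j-w^k\|=o(\|x^j-x^k\|),\qquad |u_j-u_k-\ip{w^k}{x^j-x^k}|=o(\|x^j-x^k\|^2),
\end{equation}
uniformly in $j\ne k$ as $\min\{j,k\}\to\infty$. There are two cases.

\textbf{(a)} Let $|\ln j-\ln k|\ge1$, and put $T=\ln\min\{j,k\}$. Comparing the radii gives $\|x^j-x^k\|\ge\rho/(T(T+1))$, while both left-hand sides in \eqref{whit} are $O(e^{-T})$.

\textbf{(b)} Let $|\ln j-\ln k|<1$. Comparing the angles gives $\|x^j-x^k\|\ge c|j-k|/k$ for a constant $c>0$. For all $i$ between $j$ and $k$, we have $\|w^i-w^k\|=o(|j-k|/k)$, which proves the first estimate. The second one follows from
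\[
|u_j-u_k-\ip{w^k}{x^j-x^k}|=\Big|\sum_{\min\{j,k\}\le i<\max\{j,k\}}\ip{w^i-w^k}{\Delta^i}\Big|=o(|j-k|^2/k^2).
\]

Now put $f_k=u_k-g(x^k)$. On $I^n$, the function $-g$ is $\nu$-strongly convex and has a $2\nu$-Lipschitz gradient. By \eqref{whit}, for large $k_0$ and all $j,k\ge k_0$,
\[
f_j-f_k-\ip{G^k}{x^j-x^k}\ge\frac\nu4\|x^j-x^k\|^2,\qquad\|G^j-G^k\|\le3\nu\|x^j-x^k\|.
\]
Lemma \ref{lem:ext} therefore applies with $L=18\nu$. Adding $\frac\nu2\dist(\cdot,I^n)^2$ to the resulting function gives a level bounded convex $f$ with $L_f=19\nu$ and $\nabla f(x^k)=G^k$. Since $sL_f<1$, this contradicts $(iv)$.
\end{proof}

\begin{remark}
The $\ell_0$, Heaviside, capped-$\ell_1$ and truncated quadratic penalties satisfy $(i)$. The SCAD, MCP, logarithmic and $\ell_q$ ($0<q<1$) penalties do not, so for them convergence requires an additional assumption, such as the \KL{} property of $f+g$. In view of Theorem \ref{th:abs}, the construction also shows that the relaxed \KL{} property is not preserved by sums in general.
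\end{remark}

\section{Conclusion}
We have proved that every piecewise convex function on $\R^n$ satisfies a sublinear substitute for the \KL{} inequality, and we have determined its optimal exponent. The resulting relaxed \KL{} property contains both the \KL{} property and convexity, is stable under finite minima, and gives finite length for abstract descent methods. For extrapolated thresholding, the length is bounded by a constant multiple of the diameter, uniformly in the dry friction coefficient. Thus the algorithm of \cite{WWB} converges with finite length to an exact local minimizer when the friction is removed. Among piecewise smooth penalties $\sum_ip(x_i)$ with $n\ge2$, the piecewise convex ones are exactly those for which this guarantee of finite length holds for every convex loss. We do not know whether the doubly exponential dependence on $n$ in Corollary \ref{cor:l0} is necessary.

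\end{document}
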